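# A Short Proof That Elementary Formal Systems with Two Clauses Are Learnable Using Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A restricted two-clause elementary formal system defines a language either by at most two regular patterns, or by one regular pattern and one recursive rule. Kato, Matsumoto and Miyahara proved that, over an alphabet of at least five symbols, these systems are exactly learnable in polynomial time with quadratically many membership and superset queries. We give a short, self-contained proof with the same bounds. The learner calls one procedure at most twice. The procedure takes three copies of a shortest counterexample and makes them pairwise different at one position after another. The positions where it succeeds are exactly the variables of a pattern of the target.

**key words:** *exact learning, elementary formal systems, regular patterns, superset queries*

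## 1. Introduction

Elementary formal systems (EFSs) are logic programs whose terms are patterns, that is, strings of constants and variables. For example, the clauses $p(axb)\leftarrow$ and $p(cyc)\leftarrow p(y)$ generate the strings $c^kawbc^k$ with $k\ge 0$ and $w$ nonempty. Kato, Matsumoto and Miyahara [3] introduced the class $rEFS$ of restricted two-clause EFSs, which contains this example. They proved that it is learnable in polynomial time from membership and superset queries.

Their proof, the only one known to us, separates four kinds of target by means of seven procedures and thirteen lemmas. It also uses a compactness theorem for unions of regular pattern languages [6] and a characterization of reduced primitive formal systems [8].

In this paper we prove the same theorem with one procedure and three lemmas, and use neither of those two results. The point is that the learner need not know which pattern it is learning. It alters three positive examples side by side. At the end, two of them must come from the same pattern, and this forces all three to have come from that pattern throughout the run.

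Several ingredients are due to earlier work. From [3] we take the search for a shortest counterexample with all-variable patterns, the testing of one-symbol changes, and the idea of learning a recursive rule from its first unfolding. Lemma 1 is a special case of a lemma of Sato, Mukouchi and Zheng [6], quoted as Lemma 9 in [3]; we prove it in full. The first step of Lemma 2 is the known fact that shortest strings decide containment of regular pattern languages; see Mukouchi [5] and [6]. Our pigeonhole argument adapts the technique by which Arimura, Ishizaka and Shinohara [2] replace a subset query by several membership queries.

Sections 2 and 3 describe the class and the queries. Section 4 proves the learnability theorem. Section 5 supplies the short proof of the accompanying lower bound, which [3] omits.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet, $\Sigma^*$ the set of strings over $\Sigma$, and $\Sigma^+$ the set of nonempty ones. We write $w[i]$ for the $i$-th symbol of $w$, and $w\langle i,a\rangle$ for the result of changing that symbol to $a$.

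A pattern is *regular* if no variable is repeated in it. The names of its variables are then irrelevant, so we write each of them as $\diamond$. From now on, a *pattern* is a nonempty string over $\Sigma\cup\{\diamond\}$. Variables take nonempty values, so the language of a string over $\Sigma\cup\{\diamond\}$ is given by
$$L(\varepsilon)=\{\varepsilon\},\qquad L(a)=\{a\}\ \ (a\in\Sigma),\qquad L(\diamond)=\Sigma^+,\qquad L(\alpha\beta)=L(\alpha)L(\beta).$$
Let $S_1(\alpha)$ be the set of shortest strings of $L(\alpha)$. These are the strings of length $|\alpha|$ that agree with $\alpha$ at all its constant positions. For a set $H$ of patterns, put $L(H)=\bigcup_{\alpha\in H}L(\alpha)$.

**Definition 1** [3]**:** The class $rEFS$ consists of the following systems.

1. A *nonrecursive* system is a set $H$ of one or two patterns. It stands for the clauses $p(\alpha)\leftarrow$ with $\alpha\in H$, and its language is $L(H)$.
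2. A *recursive* system is a pair $(\pi,\tau)$ of patterns, each containing a variable. It stands for the clauses $p(\pi)\leftarrow$ and $p(\tau)\leftarrow p(x_1),\dots,p(x_k)$, where $x_1,\dots,x_k$ are all the variables of $\tau$. Its language is the least set that contains $L(\pi)$ and is closed under substituting its members for the variables of $\tau$.

We write $L(\Gamma)$ for the language of a system $\Gamma$. Its *size* $|\Gamma|$ is the total length of its patterns.

Let $\tau_\pi$ be the pattern obtained by replacing every $\diamond$ of $\tau$ by a copy of $\pi$.

**Example 1:** If $\pi=a{\diamond}b$ and $\tau=c{\diamond}{\diamond}c$, then $\tau_\pi=c\,a{\diamond}b\,a{\diamond}b\,c$.

## 3. Learning Model

We work in Angluin's exact learning model [1]. Fix an unknown target $\Gamma_*\in rEFS$, and put $L_*=L(\Gamma_*)$ and $n=|\Gamma_*|$. We do not assume that the target is free of redundant clauses.

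A *membership query* asks whether a string is in $L_*$. A *superset query* $\mathrm{Sup}(\Gamma)$, for $\Gamma\in rEFS$, is answered "yes" if $L_*\subseteq L(\Gamma)$, and otherwise by an arbitrary counterexample in $L_*-L(\Gamma)$. *Subset* and *equivalence* queries likewise test $L(\Gamma)\subseteq L_*$ and $L(\Gamma)=L_*$; they occur only in Sect. 5.

A learner *identifies* the target if it halts with some $\Gamma\in rEFS$ such that $L(\Gamma)=L_*$.

## 4. Learning of Restricted EFSs Using Queries

The following is Theorem 2 of [3], with the bounds given in Sect. 6 of that paper. We prove it after three lemmas.

**Theorem 1:** Let $|\Sigma|\ge5$. The algorithm LEARN of Fig. 2 identifies every target in $rEFS$ of size $n$ in $O(n^4)$ time, using $O(n^2)$ membership queries and $O(n^2)$ superset queries.

**Lemma 1:** Let $\pi$ be a pattern, $s,t\in\Sigma^*$ and $z\in\Sigma^+$. If $szt\notin L(\pi)$, then $sat\in L(\pi)$ for at most two symbols $a\in\Sigma$.

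**Proof.** Suppose that $sat\in L(\pi)$. The displayed $a$ cannot lie in the value of a variable, for then we could replace it there by $z$. So it matches a constant $a$ of $\pi$, while $s$ and $t$ match the parts of $\pi$ before and after that constant.

Suppose this happens for three distinct symbols. Name them $a,b,c$ in the order of the corresponding positions of $\pi$, and write $\pi=\alpha\,a\,u\,b\,v\,c\,\beta$. Then
$$s\in L(\alpha au)\cap L(\alpha aubv),\qquad t\in L(vc\beta)\cap L(ubvc\beta).$$
If $ubv$ contains a variable, say $ubv=\gamma{\diamond}\delta$, then $s\in L(\alpha a\gamma)\Sigma^+$ and $t\in\Sigma^+L(\delta c\beta)$. Hence $szt\in L(\alpha a\gamma)\Sigma^+L(\delta c\beta)=L(\pi)$, a contradiction.

So $ubv$ consists of constants. Since $s$ ends with both $au$ and $ubv$, the string $au$ is a suffix of $ubv$. Since $t$ begins with both $vc$ and $ubv$, the string $vc$ is a prefix of $ubv$. Thus the symbol at position $|v|+1$ of $ubv$ is both $a$ and $c$, a contradiction. □

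The patterns that the learner looks for are those of the set
$$P=\begin{cases}\Gamma_*&\text{if }\Gamma_*\text{ is nonrecursive},\\ \{\pi,\tau_\pi\}&\text{if }\Gamma_*=(\pi,\tau).\end{cases}$$
We have $|P|\le2$ and $L(P)\subseteq L_*$, and the patterns of $P$ have total length at most $n^2$. In the recursive case $\pi$ is a substring of $\tau_\pi$, so
$$\pi\text{ is the only pattern in }P\text{ of length at most }|\pi|.\tag{1}$$

**Lemma 2:** Let $H\subseteq P$, $|H|\le1$ and $L(H)\ne L_*$. Then every shortest string of $L_*-L(H)$ lies in $S_1(\alpha)$ for some $\alpha\in P-H$.

**Proof.** First let $w$ be a shortest string of $L(P)-L(H)$, and choose $\alpha\in P-H$ with $w\in L(\alpha)$. If $|w|>|\alpha|$, then $w=szt$, where $z$ is the value of a variable of $\alpha$ and $|z|\ge2$. All the strings $sat$ with $a\in\Sigma$ are in $L(\alpha)$ and are shorter than $w$, so they are all in $L(H)$. This is impossible if $H=\emptyset$, and contradicts Lemma 1 otherwise. Hence $w\in S_1(\alpha)$, which settles the nonrecursive case.

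Now let $\Gamma_*=(\pi,\tau)$. If $L(P)\subseteq L(H)$, then $H=\{\pi\}$ by (1), and $L(\tau_\pi)\subseteq L(\pi)$. This says that $L(\pi)$ is closed under the recursive clause, so $L_*=L(H)$, contrary to assumption. Therefore $L(P)-L(H)$ is nonempty. By the first paragraph, it contains a string of length at most $|\tau_\pi|$.

By induction on derivations, every string of $L_*$ has a substring in $L(\pi)$. So it has length at least $|\pi|$, and greater than $|\pi|$ if it is not itself in $L(\pi)$. A string of $L_*-L(P)$ is obtained from $\tau$ by substituting strings of $L_*$, not all in $L(\pi)$, and is therefore longer than $\tau_\pi$. Hence the shortest strings of $L_*-L(H)$ lie in $L(P)$, and the first paragraph applies to them. □

Fix a set $\Delta\subseteq\Sigma$ of five symbols. The procedure NEXT of Fig. 1 tests whether a string is in $L_*-L(H)$ by making one membership query and matching the string against $H$.

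```
Procedure NEXT(H)
begin
  m := 1;
  while Sup(H ∪ {◇^(m+1)}) = "yes" do m := m + 1;
  let w be the counterexample to the last query;
  ρ := w;  w1 := w;  w2 := w;  w3 := w;
  for i := 1 to m do begin
    for j := 1 to 3 do Aj := { a ∈ Δ | wj<i,a> ∈ L* − L(H) };
    if there are pairwise distinct a1 ∈ A1, a2 ∈ A2, a3 ∈ A3 then
      begin w1[i] := a1;  w2[i] := a2;  w3[i] := a3;  ρ[i] := ◇ end
  end;
  output ρ
end.
```
**Fig. 1** Procedure NEXT.

**Lemma 3:** Let $H\subseteq P$, $|H|\le1$ and $L(H)\ne L_*$. Then NEXT$(H)$ outputs a pattern in $P-H$ whose length is the least length of a string in $L_*-L(H)$.

**Proof.** The system $H\cup\{\diamond^{m+1}\}$ is in $rEFS$, and $L(\diamond^{m+1})$ consists of all strings longer than $m$. So the while loop ends with a shortest string $w$ of $L_*-L(H)$, and $|w|=m$. By construction, $w_1,w_2,w_3$ remain shortest strings of $L_*-L(H)$.

By Lemma 2 and $|P|\le2$, two of the three *final* strings lie in $S_1(\alpha)$ for the same $\alpha\in P-H$. In particular $|\alpha|=m$. We show that the output $\rho$ equals $\alpha$.

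Suppose that $\alpha[i]$ is a constant. Those two final strings agree at position $i$. An update at step $i$ would have made them differ there permanently, so none took place, and $\rho[i]=w[i]=\alpha[i]$. As this holds at every constant position, all three strings belong to $S_1(\alpha)$ *throughout the run*.

Suppose that $\alpha[i]=\diamond$. At step $i$, for each $j$, the five strings $w_j\langle i,a\rangle$ with $a\in\Delta$ then lie in $S_1(\alpha)\subseteq L_*$. Since $w_j\notin L(H)$, Lemma 1 with $z=w_j[i]$ shows that at most two of them lie in $L(H)$. Hence $|A_j|\ge3$ for each $j$. Distinct $a_1,a_2,a_3$ can therefore be chosen one after another, and $\rho[i]=\diamond$. □

```
Algorithm LEARN
begin
  α := NEXT(∅);
  if Sup({α}) = "yes" then output {α} and halt;
  β := NEXT({α});
  if Sup({α, β}) = "yes" then output {α, β} and halt;
  output (α, τ), where τ is the pattern with τ_α = β
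end.
```
**Fig. 2** Algorithm LEARN.

**Proof of Theorem 1.** Lemma 3 applies to the first call of NEXT because $L_*\neq\emptyset$, and to the second because the preceding query failed. So the sets $\{\alpha\}$ and $\{\alpha,\beta\}$ are subsets of $P$, and their languages are contained in $L_*$. If either receives the answer "yes", its language is $L_*$.

Otherwise $P=\{\alpha,\beta\}$ and $L(P)\ne L_*$, so the target is a recursive system $(\pi,\tau)$. Lemma 3 gives $|\alpha|\le|\pi|$, so $\alpha=\pi$ and $\beta=\tau_\pi$ by (1). Let $\pi$ have $k\ge1$ variables. Read from the left in groups of $k$, the variables of $\beta$ are those of the successive inserted copies of $\pi$. The first variable of each group fixes the position of its copy. Replacing each copy by $\diamond$ recovers $\tau$ uniquely and in linear time. Thus the last line outputs the target.

A call of NEXT with output $\rho$ makes $|\rho|$ superset queries and at most $15|\rho|$ membership queries. In total there are at most $n^2+2$ superset queries and $15n^2$ membership queries.

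Every query has size $O(n^2)$. The only counterexamples that are read are those in NEXT, which have length at most $n^2$. Matching a string against a regular pattern takes linear time [7]: check the constant prefix and suffix, and place the remaining constant blocks successively as far left as possible by string matching [4]. Hence the running time is $O(n^4)$. □

**Remark 1:** Two small changes strengthen the theorem.

1. *Four symbols suffice.* Lemma 2 uses only $|\Sigma|\ge3$. Take $|\Delta|=4$. In the first call, $A_j=\Delta$ at every variable position, so nothing changes. In the second call, keep only $w_1$ and $w_2$. The set $P-H$ now has one element $\alpha$, so both final strings lie in $S_1(\alpha)$, and the bound $|A_j|\ge2$ is enough to choose $a_1\neq a_2$.
2. *$O(\log n)$ superset queries suffice.* The answers in the while loop are monotone in $m$, so the least $m$ with a negative answer can be found by doubling and binary search.

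## 5. Hardness Results on Learnability

Superset queries cannot be replaced by the other kinds. The following gives Theorem 4 of [3], by Angluin's adversary argument for singletons [1].

**Theorem 2:** A learner that identifies every target $\{w\}$ with $w\in\Sigma^n$ from membership, subset and equivalence queries makes at least $|\Sigma|^n-1$ queries in the worst case.

**Proof.** Answer a membership query $t$ by "no". Answer a subset or equivalence query $\Gamma$ by a counterexample $t\in L(\Gamma)$, which is possible because every system in $rEFS$ has a nonempty language. Each answer is correct for all targets $\{w\}$ with $w\ne t$. After fewer than $|\Sigma|^n-1$ queries, at least two targets are still consistent with all the answers. □

## 6. Conclusions

We have derived the learnability of $rEFS$ from one lemma on pattern matching, one comparison of lengths, and the pigeonhole principle. A single procedure handles patterns of equal length, patterns of different lengths, and unfolded recursive rules. Table 1 compares the two proofs. Our argument does not cover alphabets of two or three symbols.

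**Table 1** The two proofs of the learnability theorem.

| | Proof in [3] | This paper |
|---|---|---|
| Procedures called by the learner | 7 | 1 |
| Lemmas | 13 | 3 |
| Structure theorems quoted | 2 | 0 |
| Alphabet size | at least 5 | at least 5 (4 by Remark 1) |
| Membership queries | $O(n^2)$ | $O(n^2)$ |
| Superset queries | $O(n^2)$ | $O(n^2)$ ($O(\log n)$ by Remark 1) |
| Time | $O(n^4)$ | $O(n^4)$ |
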